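# Composing Overlapping Views in the Shuffle Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of the Shuffle Model who randomizes a vector coordinate by coordinate can submit the result in fragments, each of which is shuffled separately. Disjoint fragments are handled by the composition theorems of Differential Privacy (DP). Aggregating matrices and higher-order tensors calls for fragments that overlap, and these share their noise. We show that composition can then fail completely. We also show that, for randomized response and fragments of bounded size, the numbers of users needed to protect the individual fragments simply add up, to within logarithmic factors. This holds for every pattern of overlaps, and there is a matching lower bound. For all pairs from $d$ binary coordinates at a constant noise rate, $O(d^2\log d\cdot\log(1/\delta)/\varepsilon^2)$ users suffice, where existing amplification bounds require a number exponential in $d$.

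## 1 Introduction

Differential Privacy [10] limits how much the output of a mechanism can depend on any one person. In the Shuffle Model [7, 8, 12], part of this protection comes from the crowd: each user randomizes their data lightly, and the messages are permuted before the analyzer reads them. The basic quantitative question is how large the crowd must be.

Scott, Cormode and Maple [20] study this question for vectors. Their users apply randomized response independently to $t$ coordinates. They describe the analyzer's knowledge, the *vector view*, as a union of overlapping scalar views, and combine these by advanced composition. They also propose matrices and tensors as the next application.

That application requires views which really do overlap. To estimate the second-moment matrix of the users' vectors, the analyzer needs the joint histogram of coordinates $\{1,2\}$, that of $\{2,3\}$, and so on. The same noisy coordinate then appears in many views, and can be used to join their fragments together. We ask:

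> *If each of several overlapping views of one randomized vector is private, is their union private, and with how many users?*

There are good reasons to randomize once rather than once per view. The released histograms are exact marginals of a single table, so they agree with each other. Also, if the shufflers fail, each user is still protected by the local guarantee of a single report, however many views were collected.

Our contribution is an answer that is tight up to logarithmic factors for views of bounded size. Suppose that each coordinate has $K$ possible values and is replaced by a uniform value with probability $\gamma$. A single view $S$ is private with about $(K/\gamma)^{|S|}\log(1/\delta)/\varepsilon^2$ users [3]. We prove that for an arbitrary family $\mathcal F$ of views, the corresponding number is

$$\widetilde\Theta\Big(\frac{\log(1/\delta)}{\varepsilon^2}\sum_{S\in\mathcal F}\Big(\frac K\gamma\Big)^{|S|}\Big).$$

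The upper bounds are Theorems 4.3 and 4.5. The lower bound is Theorem 4.7, which applies when $\gamma$ is bounded away from $1$, $\delta$ is small and the sum exceeds a constant. For views of equal size, the gap is a single logarithm.

This result cannot follow from a general composition theorem. We give $O(\log n)$ overlapping views of the randomizer of [20], each with $\varepsilon=\widetilde O(n^{-1/2})$, whose union provides no privacy.

## 2 Related Work

The privacy blanket of Balle *et al.* [3] and the clone argument of Feldman *et al.* [14] bound the privacy of one shuffled message per user, and Takagi and Liew [22] give a recent refinement. These results apply to our problem only by treating the views as a post-processing of the shuffled whole reports. This requires a crowd exponential in $t$; the blanket, for example, needs about $(K/\gamma)^t$ users. We know of no better general bound for overlapping views.

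For vector summation, Asi *et al.* [1] found the optimal single-message error and pointed out that the error measure of [20] leaves out the variance due to sampling. Our concern is with privacy instead.

Fragmentation goes back to Bittau *et al.* [7]. Erlingsson *et al.* [13] analyze separately reported attributes, as well as repeated re-randomizations of one stored report. Correlated messages also occur in split-and-mix protocols [4], where they are secret shares designed for the purpose.

Our question can also be read as one about *noiseless privacy* [6]: when do the exact marginals of a random table hide one row? Sankararaman *et al.* [19] and Murakonda *et al.* [18] use normal approximations to predict that the answer depends on the ratio of released parameters to rows. Our lower bound uses a correlation test of their kind. A rigorous upper bound must also rule out attacks that exploit the exact integer values. For second moments of Gaussian rows one can use the Wishart density, as Sheffet does [21]. For uniformly distributed discrete rows, Kuperberg *et al.* [16] prove a local limit theorem, but it needs at least the sixth power of the number of parameters. Our bound is nearly linear in that number, and the rows need not be uniform or identically distributed.

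We borrow three ideas. The first is that entropy increments control the effect of shifting a random walk [5, 15]; Elkordy *et al.* [11] use such increments to bound average leakage in secure aggregation. The second is interpolation along a random colouring of the coordinates, as in the local decoding of polynomials [2]. The third is Mineka's extraction of a fair coin from a random step [17], which we combine with the binomial mechanism [9]. The new ingredient is a symmetry, obtained by marking the randomized entries. It turns an average-case entropy bound into a worst-case bound with the correct power of $\gamma$.

## 3 Preliminaries

We write $[t]=\{1,\dots,t\}$. Logarithms are natural, $H$ is Shannon entropy, $I$ is mutual information and $\mathrm{KL}$ is relative entropy. The symbols $C_r$ and $c_r$ denote positive constants that depend only on $r$.

### 3.1 Differential Privacy and Shuffled Views

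A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal M(\vec D)\in E]\le e^\varepsilon\Pr[\mathcal M(\vec D')\in E]+\delta$$

for every event $E$ and all datasets $\vec D,\vec D'$ of $n$ users that differ in one user's input. Except in Section 4.2, we take $0<\varepsilon\le1$ and $0<\delta<1$.

Let $\Sigma$ be an alphabet of size $K\ge2$. Each user $i$ independently applies a local randomizer to obtain a *report* $y_i\in\Sigma^t$. For $S\subseteq[t]$, the *fragment* $y_i^S$ is the restriction of $y_i$ to $S$, and the *view* of $S$ is the multiset $\{y_1^S,\dots,y_n^S\}$. Singletons correspond to the scalar views of [20], and $S=[t]$ to the vector view.

Throughout, $\mathcal F$ is a family of $m\ge1$ distinct non-empty subsets of $[t]$, each of size at most $r$. The mechanism $\mathrm{View}_{\mathcal F}$ outputs the views of all $S\in\mathcal F$. Define a vector $\phi(y)$ by

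$$\phi(y)_{S,a}=\mathbf 1[y^S=a]\qquad(S\in\mathcal F,\ a\in\Sigma^S).$$

Then $\mathrm{View}_{\mathcal F}$ carries the same information as the integer vector $\sum_i\phi(y_i)$.

### 3.2 Measuring the Effect of a Shift

Let $T$ be a finitely supported random integer vector with mass function $F$. For an integer vector $v$, put

$$h_T(v)=\big\|\sqrt{F}-\sqrt{F(\cdot-v)}\big\|_2 .$$

This is the Hellinger distance between $T$ and $T+v$. We use the standard facts that this distance does not increase under post-processing, and that

$$\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2\le\sqrt{\mathrm{KL}(P\|Q)}.$$

**Lemma 3.1.**

1. *$h_T(-v)=h_T(v)$ and $h_T(v+v')\le h_T(v)+h_T(v')$.*
2. *If $T'$ is independent of $T$, then $h_{T+T'}(v)\le h_T(v)$. If $\Pi$ is an integer matrix, then $h_{\Pi T}(\Pi v)\le h_T(v)$.*
3. *If a permutation $g$ of the coordinates preserves the law of $T$, then $h_T(gv)=h_T(v)$.*
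4. *If random signs $\sigma_J\in\{\pm1\}$ satisfy $\mathsf E[\sigma_J\sigma_{J'}]=0$ for $J\ne J'$, then for fixed integer vectors $v_J$,*
$$\mathsf E\,h_T\Big(\sum_J\sigma_Jv_J\Big)^2\le\frac{\pi^2}4\sum_Jh_T(v_J)^2 .$$

*Proof.* Parts 1–3 follow from translation invariance, the triangle inequality and post-processing.

For part 4, Parseval's identity gives a probability measure $\omega$ on the torus such that $h_T(v)^2=\int|1-e^{\mathrm i\langle\theta,v\rangle}|^2\,d\omega(\theta)$ for all $v$. Fix $\theta$, and choose $a_J\in[-\pi,\pi]$ congruent to $\langle\theta,v_J\rangle$ modulo $2\pi$. Then

$$\mathsf E\,\big|1-e^{\mathrm i\sum_J\sigma_Ja_J}\big|^2\le\mathsf E\Big(\sum_J\sigma_Ja_J\Big)^2=\sum_Ja_J^2\le\frac{\pi^2}4\sum_J|1-e^{\mathrm ia_J}|^2 .$$

Integrating over $\theta$ finishes the proof. ∎

The next lemma converts a constant bound on $h$ into DP.

**Lemma 3.2.** *Let $T=T_1+\dots+T_\ell$, where the $T_j$ are independent and $h_{T_j}(v)\le1/2$ for all $j$. If $\ell\ge108\log(2/\delta)/\varepsilon^2$, then $\Pr[T+v\in E]\le e^\varepsilon\Pr[T\in E]+\delta$ for every $E$.*

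*Proof.* Let $F$ be the mass function of $T_j$. The function $x\mapsto\min\{F(x),F(x+v)\}$ has total mass at least $1/2$. Let $V$ have law proportional to it, and let $\beta$ be an independent fair bit. The mass function of $V+\beta v$ is at most $2F$. We can therefore generate $T_j$ as $V+\beta v$ with probability $1/2$, and from some other law otherwise.

Do this for every $j$, and let $N_0$ and $N_1$ count the bits used that equal $0$ and $1$. Condition on everything except the values of the bits. Then $T$ is a fixed vector plus $N_1v$, the total $N_0+N_1$ is fixed, and $N_1$ is binomial with success probability $1/2$. Adding $v$ replaces $N_1$ by $N_1+1$. The likelihood ratio of the shifted binomial to the unshifted one, at the point $N_1+1$, is $(N_1+1)/N_0$. It suffices to show that this exceeds $e^\varepsilon$ with overall probability at most $\delta$.

Unconditionally, $N_0$ and $N_1$ each have law $\mathrm{Bin}(\ell,1/4)$, with mean $\mu\ge27\log(2/\delta)/\varepsilon^2\ge18/\varepsilon$. By Chernoff bounds, with probability at least $1-\delta$ both $N_1\le(1+\varepsilon/3)\mu$ and $N_0\ge(1-\varepsilon/3)\mu$. In that case

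$$\frac{N_1+1}{N_0}\le\frac{1+7\varepsilon/18}{1-\varepsilon/3}\le e^{7\varepsilon/18+\varepsilon/2}\le e^\varepsilon.\qquad∎$$

## 4 Overlapping Views in the Shuffle Model

In this section we describe the mechanism, show that the usual tools do not apply to it, and then determine how many users it needs.

### 4.1 Basic Randomizer

Let $0<\gamma\le1$. We call a random report in $\Sigma^t$ *$\gamma$-covered* if its entries are independent and each entry takes each symbol with probability at least $\gamma/K$. A local randomizer is $\gamma$-covered if its output is $\gamma$-covered for every input. The *weight* of $\mathcal F$ is

$$W=\sum_{S\in\mathcal F}(K/\gamma)^{|S|}.$$

Our main example is Algorithm 1, in which $t=d$ and $K=k+1$. Its first two steps are the randomizer of [20] with every coordinate retained. The third step makes it an $m$-message protocol.

> **Algorithm 1: Randomize once, then fragment**
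>
> *Public parameters:* $k$, $\gamma$, $\mathcal F$. *Input:* $\vec x\in[0,1]^d$.
>
> 1. Independently for each $j$, round $kx^{(j)}$ up or down to an integer $\bar x^{(j)}$ with mean $kx^{(j)}$.
> 2. Independently for each $j$, let $y^{(j)}$ be uniform on $\{0,\dots,k\}$ with probability $\gamma$, and equal to $\bar x^{(j)}$ otherwise.
> 3. For each $S\in\mathcal F$, send $y^S$ to the shuffler for $S$.

For $t<d$, the randomizer of [20] first samples labels $\alpha_1,\dots,\alpha_t\in[d]$ without replacement, and entry $j$ of the report is the pair $(\alpha_j,y^{(\alpha_j)})$. If the labels are instead sampled with replacement, this randomizer is $\gamma$-covered with $K=d(k+1)$.

### 4.2 The Limits of Composition

We first note that the vector view cannot be analyzed through its scalar views. Lemma 4.4 of [20] treats the former as a composition of the latter. However, the vector view also reveals which values were sent together, and as a result Theorem 4.1 of [20] does not hold for $t\ge2$. The case $t=1$, which that paper recommends, is not affected by this.

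**Proposition 4.1.** *Fix $d\ge t\ge2$, $k\ge1$, $\varepsilon>0$ and $\delta<1$, and let $\gamma=O(1/n)$, as in Theorem 4.1 of [20]. For large $n$, the vector view of the randomizer of [20] is not $(\varepsilon,\delta)$-DP.*

*Proof.* Consider the event that some report has all $t$ values equal to $k$. If every input is zero, its probability is at most $n\gamma^t\to0$. If one input is changed to the all-ones vector, its probability is at least $(1-\gamma)^t\to1$. ∎

Splitting the report into small fragments does not by itself restore composition. We use the following consequence of [14]: shuffling $n$ outputs of an $\varepsilon_0$-DP local randomizer, with $\varepsilon_0$ constant, is $(O(\sqrt{\log n/n}),1/n)$-DP.

**Proposition 4.2.** *Take the randomizer of [20], with labels sampled with or without replacement, and set $k=1$, $\gamma=1/2$, $d=n^2$ and $t=\lceil16\log n\rceil$, where $n$ is large. Let $\mathcal F=\{\{1,j\}:2\le j\le t\}$. Each view in $\mathcal F$ is $(O(\sqrt{\log n/n}),1/n)$-DP. Yet there are neighbouring datasets on which the laws of $\mathrm{View}_{\mathcal F}$ are at total variation distance at least $1-3/n$.*

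*Proof.* The labels are independent of the input, and each value is a bit flipped with probability $1/4$. Each fragment is therefore $(\log9)$-DP, which gives the first claim.

If a label occurs in position 1 of exactly one report, the analyzer recovers that whole report by joining the fragments that contain it. Let $E$ be the event that some report recovered in this way has at least $t/2$ values equal to $1$. If every input is zero, Hoeffding's inequality gives $\Pr[E]\le ne^{-t/8}\le1/n$.

Now change one input to the all-ones vector. That user's first label is unique with probability at least $1-1/n$, and their report has fewer than $t/2$ ones with probability at most $n^{-2}$. Hence $\Pr[E]\ge1-2/n$. ∎

Here the alphabet is so large that a symbol identifies its sender. Any general bound must therefore use more than the privacy of the individual views.

### 4.3 Privacy Analysis of Overlapping Views

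**Theorem 4.3.** *There is an absolute constant $C$ such that, for every $\gamma$-covered randomizer and every family $\mathcal F$ of $m$ sets of size at most $r$, the mechanism $\mathrm{View}_{\mathcal F}$ is $(\varepsilon,\delta)$-DP whenever*

$$n\ \ge\ C\,m\Big(\frac{40K}\gamma\Big)^r\,\frac{\log(2m/\gamma)\log(2/\delta)}{\varepsilon^2}.$$

*The guarantee holds even if the user whose input changes submits arbitrary reports, with no randomization.*

The bound does not depend on $t$ or on how the sets overlap. For comparison, suppose that each view used fresh noise. The blanket and advanced composition would then require of order $m(K/\gamma)^r\log(m/\delta)\log(1/\delta)/\varepsilon^2$ users. For fixed $r$ and $\delta\le\gamma$, Theorem 4.3 requires no more than this, up to a constant factor.

The main step is the following estimate.

**Lemma 4.4.** *Let $Y_1,\dots,Y_N$ be independent $\gamma$-covered reports, not necessarily identically distributed, and let $T=\sum_i\phi(Y_i)$. For all $y,y'\in\Sigma^t$,*

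$$h_T\big(\phi(y)-\phi(y')\big)^2\le\frac{36\,m}{N}\Big(\frac{33K}\gamma\Big)^r\log\Big(e+\frac{eN}{(3K)^r}\Big).$$

The idea is that $T$ has little entropy, so it reveals little about a *typical* report. The report $y$ may be far from typical. We write its contribution as a signed sum of contributions of reports that are typical up to a symmetry. The same symmetry then shows that the costs of these terms add in squares.

*Proof.* Fix an integer $q\ge r/\gamma$.

**Step 1: marking the blanket.** Since $r/q\le\gamma$, the law of the entry $Y_i^{(j)}$ can be written as

$$(1-r/q)\,\nu_{ij}+(r/q)\,\mathrm{Unif}(\Sigma)$$

for some law $\nu_{ij}$. For each *level* $s\in[r]$, define independent *marked reports* $\tilde Y_1,\dots,\tilde Y_N\in(\{0,1,2\}\times\Sigma)^t$. Their entries are independent, and entry $j$ of $\tilde Y_i$ has

- mark $0$ and a symbol drawn from $\nu_{ij}$, with probability $1-r/q$;
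- mark $1$ and a uniform symbol, with probability $s/q$;
- mark $2$ and a uniform symbol, with probability $(r-s)/q$.

Erasing the marks gives a copy of $Y_i$. Let $\psi$ be the analogue of $\phi$ for marked reports, and put $\tilde T_i=\sum_{l\le i}\psi(\tilde Y_l)$ and $\tilde T=\tilde T_N$. We suppress the level from this notation. Erasing marks corresponds to an integer matrix $\Pi$, and $\Pi\tilde T$ has the law of $T$.

Let $G$ be the group of relabellings that, separately at each position, apply one permutation of $\Sigma$ to symbols with mark $1$ and another to symbols with mark $2$. Each $g\in G$ preserves the law of every $\tilde Y_i$. It also permutes the coordinates of $\psi$, with $\psi(gw)=g\psi(w)$, and so it preserves the law of every $\tilde T_i$. Two marked reports lie in the same orbit of $G$ exactly when they have the same marks and the same symbols at the positions marked $0$.

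**Step 2: interpolation.** Fix $y,z\in\Sigma^t$ and a colouring $\chi:[t]\to[q]$. For $L\subseteq[q]$, let $u_L$ be the report that agrees with $y$ at positions whose colour is in $L$, and with $z$ elsewhere. For $J\subseteq[q]$, define

$$v_J=\sum_{L\subseteq J}(-1)^{|J\setminus L|}\phi(u_L).$$

If some colour in $J$ does not occur in $S$, the terms cancel in pairs on the coordinates belonging to $S$. In particular, $v_J=0$ when $|J|>r$. Since $u_{[q]}=y$ and $u_\emptyset=z$, Möbius inversion gives

$$\phi(y)-\phi(z)=\sum_{s=1}^r\ \sum_{|J|=s}v_J.\tag{1}$$

For each $J$ with $1\le|J|\le r$, fix in advance a set $J^+$ of size $r$ with $J\subseteq J^+\subseteq[q]$. For $L\subseteq J$, let $w_{J,L}$ be the report $u_L$ with mark $1$ on the colours in $J$, mark $2$ on the colours in $J^+\setminus J$, and mark $0$ elsewhere. For fixed $J$, all the $w_{J,L}$ lie in one orbit of $G$. Put

$$\tilde v_J=\sum_{L\subseteq J}(-1)^{|J\setminus L|}\psi(w_{J,L}),$$

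so that $\Pi\tilde v_J=v_J$. We always measure $\tilde v_J$ against the sum $\tilde T$ of level $s=|J|$.

**Step 3: random signs.** Given $\sigma\in\{\pm1\}^q$, let $g_\sigma\in G$ exchange the marked symbols $(1,y^{(j)})$ and $(1,z^{(j)})$ at every position $j$ with $\sigma_{\chi(j)}=-1$. Writing $J^-=\{l\in J:\sigma_l=-1\}$, we have $g_\sigma w_{J,L}=w_{J,L\triangle J^-}$. Therefore

$$g_\sigma\tilde v_J=\sigma_J\tilde v_J,\qquad\text{where }\sigma_J=\prod_{l\in J}\sigma_l .$$

For uniformly random $\sigma$, the signs $\sigma_J$ are pairwise orthogonal. Parts 2, 3 and 4 of Lemma 3.1, in that order, give

$$h_T\Big(\sum_{|J|=s}v_J\Big)^2\le h_{\tilde T}\Big(\sum_{|J|=s}\tilde v_J\Big)^2=\mathsf E_\sigma\,h_{\tilde T}\Big(\sum_{|J|=s}\sigma_J\tilde v_J\Big)^2\le\frac{\pi^2}4\sum_{|J|=s}h_{\tilde T}(\tilde v_J)^2.\tag{2}$$

We now choose $z$ and $\chi$ at random. Pick an index $i\in[N]$ from any distribution, draw $z$ from $\bigotimes_j\nu_{ij}$, and independently draw $\chi$ uniformly. The marks of $w_{J,\emptyset}$ are then independent, with the probabilities listed in Step 1. Hence:

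$$\text{given }i,\text{ the orbit of }w_{J,\emptyset}\text{ has the same law as the orbit of }\tilde Y_i\text{ at level }|J|.\tag{3}$$

The law of $z$ does not depend on $y$. We apply the triangle inequality through $\phi(z)$, followed by (1), (2) and Jensen's inequality, to obtain

$$\max_{y,y'}\,h_T\big(\phi(y)-\phi(y')\big)\le\pi\max_y\sum_{s=1}^r\Big(\sum_{|J|=s}\mathsf E\,h_{\tilde T}(\tilde v_J)^2\Big)^{1/2},\tag{4}$$

where the expectation is over $i$, $z$ and $\chi$.

**Step 4: entropy.** Fix a level $s$. For a marked report $w$, let $\kappa_i(w)$ be the relative entropy of the law of $\tilde T_{i-1}+\psi(w)$ with respect to that of $\tilde T_i$. Both partial sums have $G$-invariant laws, so $\kappa_i$ is constant on orbits. Moreover,

$$\mathsf E\,\kappa_i(\tilde Y_i)=I(\tilde Y_i;\tilde T_i)=H(\tilde T_i)-H(\tilde T_{i-1}).$$

Suppose that $w$ and $w'$ lie in one orbit. Comparing both shifted laws with the law of $\tilde T_i$ gives

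$$h_{\tilde T}\big(\psi(w)-\psi(w')\big)\le h_{\tilde T_{i-1}}\big(\psi(w)-\psi(w')\big)\le2\sqrt{\kappa_i(w)}.$$

For $|J|=s$, the vector $\tilde v_J$ is a sum of $2^{s-1}$ such differences, so $h_{\tilde T}(\tilde v_J)^2\le4^s\kappa_i(w_{J,\emptyset})$. Take $i$ uniform on $[N]$. By (3), the entropy increments telescope to give

$$\mathsf E\,h_{\tilde T}(\tilde v_J)^2\le4^s\,H(\tilde T)/N.$$

Each of the $m$ marked views is a histogram of $N$ items over at most $M=(3K)^r$ cells, and so takes at most $\binom{N+M}M$ values. Thus, at every level,

$$H(\tilde T)\le H^*:=mM\log(e+eN/M).$$

Finally, take $q=\lceil r/\gamma\rceil$, so that $\sum_{s\le r}\binom qs\le(eq/r)^r\le e\,(e/\gamma)^r$. By (4) and Cauchy–Schwarz,

$$h_T\big(\phi(y)-\phi(y')\big)^2\le\frac{\pi^2H^*}N\Big(\sum_{s=1}^r4^s\Big)\Big(\sum_{s=1}^r\binom qs\Big)\le\frac{4e\pi^2}3\Big(\frac{4e}\gamma\Big)^r\frac{H^*}N .$$

The lemma follows because $4e\pi^2/3<36$ and $12e<33$. ∎

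*Proof of Theorem 4.3.* Let $a=144\,m(11/\gamma)^r$ and $N=\lceil2a(3K)^r\log a\rceil$. With $x=N/(3K)^r$, the bound of Lemma 4.4 equals $a\log(e+ex)/(4x)$. This is decreasing in $x$. At $x=2a\log a$ it is at most $1/4$, since $e+2ea\log a\le a^2$.

We have $\log a=O(r\log(2m/\gamma))$ and $r\,33^r=O(40^r)$. So, for $C$ large enough, the $n-1$ users whose inputs do not change contain $\lceil108\log(2/\delta)/\varepsilon^2\rceil$ disjoint groups of size $N$. Apply Lemma 3.2 to the sums over these groups, with $v=\phi(y)-\phi(y')$. Adding the remaining users is post-processing. If $T$ is the sum over all $n-1$ users, we conclude that

$$\Pr[T+\phi(y)\in E]\le e^\varepsilon\Pr[T+\phi(y')\in E]+\delta$$

for all $y,y'\in\Sigma^t$ and all $E$. Averaging over the reports $y$ and $y'$ of the remaining user completes the proof. ∎

The proof never uses where the randomness came from. It therefore also shows that the exact marginals of any table hide one row, provided that the other rows are independent, $\gamma$-covered and sufficiently numerous.

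### 4.4 Improved Bounds for Views of Mixed Sizes

Theorem 4.3 charges every view as if it had size $r$. At the price of further logarithms, each view can be charged according to its own size.

**Theorem 4.5.** *For every $\gamma$-covered randomizer and every family $\mathcal F$ of weight $W$ with sets of size at most $r$, the mechanism $\mathrm{View}_{\mathcal F}$ is $(\varepsilon,\delta)$-DP whenever*

$$n\ge C_r\,W\log^r(2W)\,\frac{\log(2/\delta)}{\varepsilon^2}.$$

This follows from Lemma 3.2 by the same grouping argument, once Lemma 4.4 is replaced by the following.

**Lemma 4.6.** *In the setting of Lemma 4.4, if $N\ge C_rW\log^r(2W)$, then $h_T(\phi(y)-\phi(y'))\le1/2$ for all $y,y'$.*

*Proof.* This is given in Appendix A. ∎

### 4.5 A Matching Lower Bound

**Theorem 4.7.** *For every $\rho\in(0,1)$ there is a constant $c>0$ with the following property. Consider Algorithm 1 with any family $\mathcal F$, and suppose that $(1-\gamma)^r\ge\rho$, $W\ge1/c$ and $\delta\le c\,\varepsilon^4$. If $\mathrm{View}_{\mathcal F}$ is $(\varepsilon,\delta)$-DP, then*

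$$n\ge c\,W\,\frac{\log(1/\delta)}{\varepsilon^2}.$$

In particular, $c$ depends only on $r$ when $\gamma\le1/2$, and is absolute when $\gamma\le1/(2r)$.

*Proof.* Let $b=e^{6/\rho}$, $c=\rho^2/(72b^2)$ and $p=\gamma/K$. Define

$$f(y)=\frac1W\sum_{S\in\mathcal F}p^{-|S|}\prod_{j\in S}\big(\mathbf 1[y^{(j)}=k]-p\big).$$

Then $|f|\le1$, and the analyzer can compute $X=\sum_if(y_i)$ from the views.

Let $Y$ and $Y'$ be reports for the zero vector and the all-ones vector. Under $Y$ the factors are independent and centred, so the products for distinct sets are orthogonal. Hence $\mathsf Ef(Y)=0$ and $\mathsf Ef(Y)^2\le1/W$. Under $Y'$ each factor has mean $1-\gamma$, so $\mathsf Ef(Y')\ge\rho$.

Put $\lambda=3\varepsilon/\rho$. Since $e^u\le1+u+bu^2$ for $|u|\le6/\rho$,

$$1\le\mathsf Ee^{\theta f(Y)}\le e^{b\theta^2/W}\qquad(0\le\theta\le2\lambda).$$

As $W\ge9b/\rho^2$, this gives $\mathsf Ee^{\lambda f(Y)}\le e^\varepsilon$. Jensen's inequality gives $\mathsf Ee^{\lambda f(Y')}\ge e^{3\varepsilon}$.

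Let $P$ be the law of $X$ when all inputs are zero, and $P'$ its law when one input is changed to the all-ones vector. By independence,

$$\mathsf E_{P'}e^{\lambda X}-e^\varepsilon\,\mathsf E_Pe^{\lambda X}\ge\big(\mathsf Ee^{\lambda f(Y)}\big)^{n-1}\big(e^{3\varepsilon}-e^{2\varepsilon}\big)\ge\varepsilon .$$

By DP, the measure $(P'-e^\varepsilon P)_+$ has mass at most $\delta$, and it is dominated by $P'$. Cauchy–Schwarz therefore bounds the left-hand side by $(\delta\,\mathsf E_{P'}e^{2\lambda X})^{1/2}$. It follows that

$$\varepsilon^2\le\delta\,b\,\exp\big(4bn\lambda^2/W\big).$$

Since $\delta\le\varepsilon^4/b^2$, we have $\varepsilon^2/(\delta b)\ge\delta^{-1/2}$. Taking logarithms gives $36bn\varepsilon^2/(\rho^2W)\ge\frac12\log(1/\delta)$, which implies the claim. ∎

### 4.6 Accuracy Bounds for Matrices and Tensors

The view of $S$ lets the analyzer estimate $\mu_S=\frac1n\sum_i\prod_{j\in S}x_i^{(j)}$. These are the entries with distinct indices of the moment tensors $\frac1n\sum_i\vec x_i^{\,\otimes|S|}$.

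**Corollary 4.8.** *Let $\zeta=m\log(2n)\log(2/\delta)/(n\varepsilon^2)$, and suppose that $\zeta\le c_r$.*

1. *For inputs in $[0,1]^d$, there are $k$ and $\gamma$ for which Algorithm 1 is $(\varepsilon,\delta)$-DP and gives an unbiased estimate of each $\mu_S$, $S\in\mathcal F$, with mean squared error $O_r(\zeta^{2/(3r)}/n)$.*
2. *For inputs in $\{0,1\}^d$, there is a randomizer with $d$-bit reports for which $\mathrm{View}_{\mathcal F}$ is $(\varepsilon,\delta)$-DP and gives unbiased estimates with mean squared error $O_r(\zeta/n)$.*

*Proof.* For part 1, take $k=\lceil\zeta^{-1/(3r)}\rceil$ and $\gamma=C_r(k+1)\zeta^{1/r}$, with $C_r$ large and then $c_r$ small. We have $m\le n$ and $1/n\le\gamma\le1/2$, so Theorem 4.3 applies. The variables $\hat x^{(j)}=(y^{(j)}/k-\gamma/2)/(1-\gamma)$ are independent, with means $x^{(j)}$ and variances at most $\tau=k^{-2}+4\gamma$. Their product over $S$ is unbiased, with variance at most $(1+\tau)^r-1=O_r(\zeta^{2/(3r)})$. We average this product over the users.

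For part 2, each user reports their input, except that with probability $\beta=C_r\zeta\le1/2$ they report a uniform element of $\{0,1\}^d$, as in [1]. With probability at least $1-\delta/2$, at least $\beta(n-1)/2$ of the unchanged users report uniformly. Condition on the set of these users, and apply Theorem 4.3 to them with $K=2$, $\gamma=1$ and $\delta/2$ in place of $\delta$. The estimator $(\prod_{j\in S}y^{(j)}-\beta2^{-|S|})/(1-\beta)$ is unbiased and has variance at most $4\beta$. ∎

For $r=1$, part 1 has the $n^{-5/3}$ dependence of [3, 20], up to a logarithm. The error in part 2 is within a factor $O_r(\log n)$ of that of the centralized Gaussian mechanism, although the only noise is a set of random rows shared by all $m$ views.

## 5 Conclusion

We have determined, up to logarithmic factors, how many users are needed to protect overlapping views of bounded size of a vector under coordinate-wise randomized response. Privacy of the individual views does not imply privacy of their union. However, the crowd sizes that the privacy blanket assigns to the views do add, whatever the overlaps. Each user can therefore randomize once and contribute to every off-diagonal entry of a moment matrix or tensor, with a crowd polynomial in the dimension.

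Our constants are not optimized, and we do not know whether the logarithms in Theorems 4.3 and 4.5 can be removed. The lower bound weakens as $\gamma$ approaches $1$. For reports with sampled labels, our upper bounds require sampling with replacement and need not be tight in $d$. The exact threshold for the joining attack of Proposition 4.2 remains open.

## Appendix A: Proof of Lemma 4.6

We use induction on $r$, for all alphabets and all $\gamma$ at once. For $r=1$ we have $W=mK/\gamma$, and the claim follows from the first paragraph of the proof of Theorem 4.3.

Let $r\ge2$. We may assume that some set in $\mathcal F$ has size $r$, so that $W\ge\gamma^{-r}$. By part 2 of Lemma 3.1, we may also assume that $N$ is even. We keep Steps 1–3 of the proof of Lemma 4.4, now with $q=\lceil2r/\gamma\rceil\le3r/\gamma$ and with $i$ uniform on $\{N/2+1,\dots,N\}$. Only Step 4 changes.

Fix a level $s$. Split $\psi=(\psi_A,\psi_B)$, where $\psi_A$ contains the views of size less than $s$ and $\psi_B$ contains the rest. Correspondingly, write $\tilde T_i=(A_i,B_i)$. For $|J|=s$, the cancellation in Step 2 shows that the $A$-part of $\tilde v_J$ is zero. We will use this to pay only for the entropy of $B_N$.

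**The small views.** If $s=r$, discard the unused mark $2$ from the alphabet. Each entry of a marked report then takes each marked symbol with probability at least $\gamma/(3rK)$. For mark $0$, this holds because $r/q\le\gamma/2$. The marked reports are therefore covered, and for them the views of size less than $s$ have weight at most $(3r)^rW$.

Let $\eta=\eta_r\gamma^r$, where $\eta_r$ is a small constant chosen below. Then $\log(2/\eta)=O_r(\log(2W))$. If $C_r$ is large enough, the induction hypothesis and Lemma 3.2 apply to the first $N/2$ marked reports, with privacy parameters $(2^{-r},\eta)$ and any shift of the form $\psi_A(w')-\psi_A(w)$. Chaining this guarantee at most $2^r$ times gives

$$\mathsf E\,\Phi(A_{i-1}+a)\le e\,\mathsf E\,\Phi(A_{i-1})+2^{r+1}e\,\eta.\tag{5}$$

This holds for every $i>N/2$, every function $\Phi$ with values in $[0,2]$, and every sum $a$ of at most $2^r$ such shifts. If there are no views of size less than $s$, it is trivial.

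**The large views.** Fix $i>N/2$. Let $f_a$ be the square root of the conditional mass function of $B_{i-1}$ given $A_{i-1}=a$. Let $\bar f_a$ be the same for $B_i$ given $A_i=a$. When a condition has probability zero, use an arbitrary mass function. For an integer vector $x=(x_A,x_B)$ and a marked report $w$, define

$$\Delta_x(a)=\big\|f_a-f_{a-x_A}(\cdot-x_B)\big\|_2,\qquad\xi_w(a)=\big\|f_a(\cdot-\psi_B(w))-\bar f_{a+\psi_A(w)}\big\|_2 .$$

Note that $\xi_w^2\le2$. The triangle inequality gives

$$\Delta_{x+x'}(a)\le\Delta_x(a)+\Delta_{x'}(a-x_A),\tag{6}$$

$$\Delta_x(a)\le\xi_w(a)+\xi_{w'}(a-x_A)\qquad\text{if }x=\psi(w')-\psi(w).\tag{7}$$

Also, if $x_A=0$, then $h_{\tilde T_{i-1}}(x)^2=\mathsf E\,\Delta_x(A_{i-1})^2$.

Consider the relative entropy of the law of $B_i$ given $(A_i,\tilde Y_i=w)$ with respect to the law of $B_i$ given $A_i$. Let $\kappa_i'(w)$ be its average over $A_i$, conditional on $\tilde Y_i=w$. Then $\mathsf E\,\xi_w(A_{i-1})^2\le\kappa'_i(w)$. The function $\kappa_i'$ is constant on orbits of $G$, and

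$$\mathsf E\,\kappa'_i(\tilde Y_i)=I(\tilde Y_i;B_i\mid A_i)=H(B_i\mid A_i)-H(B_{i-1}\mid A_{i-1}).$$

Write $\tilde v_J$ as a sum of $2^{s-1}$ differences $\psi(w')-\psi(w)$ within the orbit of $w_{J,\emptyset}$. By (6) and (7), $\Delta_{\tilde v_J}(a)$ is at most a sum of $2^s$ terms $\xi_w(a+a')$, in which $w$ lies in that orbit and $a'$ is a shift allowed in (5). The $A$-part of $\tilde v_J$ is zero, so Cauchy–Schwarz and (5) yield

$$h_{\tilde T}(\tilde v_J)^2\le h_{\tilde T_{i-1}}(\tilde v_J)^2\le4^se\,\big(\kappa_i'(w_{J,\emptyset})+2^{r+1}\eta\big).$$

**Summing up.** By (3) and telescoping over $i$, we have $\mathsf E\,\kappa_i'(w_{J,\emptyset})\le2H(B_N)/N$. Each count takes at most $N+1$ values, so

$$H(B_N)\le\sum_{S\in\mathcal F,\ |S|\ge s}(3K)^{|S|}\log(N+1)\le3^r\gamma^s\,W\log(N+1).$$

There are at most $(3r/\gamma)^s$ sets $J$ of size $s$. Hence

$$\sum_{|J|=s}\mathsf E\,h_{\tilde T}(\tilde v_J)^2=O_r\Big(\frac{W\log(N+1)}N+\eta_r\Big),$$

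where the implied constant does not depend on $\eta_r$ or $C_r$. Choose $\eta_r$ small, and then $C_r$ large, so that this is at most $(2\pi r)^{-2}$ at every level. Inequality (4) now gives $h_T(\phi(y)-\phi(y'))\le1/2$. ∎
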